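# The minimax risk for a mixture component under multiplicative censoring with arbitrary known weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate one component of an $m$-component mixture on $[0,1]$ with known varying weights, observed under multiplicative censoring. The target lies in a Besov ball $B^s_{p,r}(M)$, $s>0$, and the other components are arbitrary densities. For $s\ge 1/p$, $s\ne 3/p-3/2$ and $M$ large enough, we determine the minimax mean integrated squared error for every $m$, every sample size and every array of weights, up to constants depending only on $m$ and the ball. It can be polynomially smaller than the bound of Chaubey, Chesneau and Doosti, and for some weights it contains a fractional power of $\ln n$, even on Sobolev balls. We also construct an adaptive wavelet estimator. For an invertible Gram matrix of weights and $\max(0,3/p-3/2)<s<R$, where $R$ is the order of the wavelets, it attains their bound without the logarithm. Finally, for some weights no estimator has the minimax order on two given balls at once.

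**AMS subject classifications:** 62G07, 62G20, 62C20.

**Keywords and phrases:** Density estimation, mixture, multiplicative censoring, minimax risk, Besov balls, wavelets.

## 1. Introduction

In the multiplicative censoring model of Vardi (1989), a positive quantity is seen only after being shrunk by a uniform factor. The data are
$$Y_i=U_iX_i,\qquad i\in\{1,\dots,n\},\tag{1.1}$$
where the $2n$ variables $U_i,X_i$ are independent and each $U_i$ is uniform on $[0,1]$. A common density of the $X_i$ can be estimated by series (Andersen and Hansen, 2001), by wavelets (Abbaszadeh *et al.*, 2012, 2013) or by Mellin transforms (Belomestny and Goldenshluger, 2020; Brenner Miguel *et al.*, 2021).

Chaubey, Chesneau and Doosti (2015) let $X_i$ have the density
$$h_i=\sum_{d=1}^m w_d(i)f_d,\tag{1.2}$$
with known weights and unknown components, and estimate a single component $f_\nu$. They use the unbiased demixing coefficients of Maiboroda (1996), as Pokhyl'ko (2005) did for uncensored data. Let $\rho_n$ be the mean square of these coefficients. Their main result, Theorem 5.2, bounds the mean integrated squared error (MISE) of an adaptive estimator over $B^s_{p,r}(M)$ by
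$$C\big(\rho_n\ln(n/\rho_n)/n\big)^{2s/(2s+3)}.\tag{1.3}$$
It requires an invertible Gram matrix of weights, a known bound on the densities of the $Y_i$, and $s>3/p$ if $p<2$. They ask for the minimax lower bound, and whether the logarithm can be removed.

This paper gives the following answers, for $s$ below the order of the wavelets.

- For $s\ge1/p$, $s\ne3/p-3/2$ and $M$ large enough, we find the minimax MISE up to constants, for any number of components and any weights (Theorem 5.1). There is no logarithmic gap, and the Gram matrix may be singular.
- For an invertible Gram matrix and all $s>\max(0,3/p-3/2)$, one adaptive estimator has MISE at most $C(\rho_n/n)^{2s/(2s+3)}$, with no boundedness assumption (Corollary 5.1). Its risk is also bounded by the minimax expression plus an explicit term (Theorem 5.2). Some additional term is unavoidable (Theorem 5.3 and Example 5.1).
- The number $\rho_n$ does not determine the minimax risk. In Example 5.1, two arrays of weights have the same $\rho_n$, and (1.3) is of order $n^{-3/10}(\ln n)^{2/5}$. Their minimax risks are of order $n^{-5/14}$ and $n^{-5/14}(\ln n)^{2/7}$.

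The polynomial gain comes from accepting some bias from the other components. This bias depends on where their mass is concentrated, and the logarithm appears when the weights allow that mass to be hidden. The main task is to measure this effect exactly and to match it with an estimator.

Bias from an arbitrary component also occurs in density estimation under contamination (Liu and Gao, 2019; Uppal *et al.*, 2020), where there is one contamination level and no censoring. Fan *et al.* (2026) obtain minimax rates for uncensored grouped data with unknown weights, when all components are smooth. Describing a risk by a modulus of continuity follows Donoho and Liu (1991), Cai and Low (2005) and Juditsky and Nemirovski (2009). Thresholds that depend on the rank of a coefficient are familiar from Abramovich *et al.* (2006).

Section 2 states the assumptions and defines the modulus. Section 3 recalls facts on wavelets. Section 4 constructs the estimators, Section 5 gives the results, and Section 6 proves them.

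## 2. Assumptions

We assume only the following.

- The functions $f_1,\dots,f_m$ are probability densities on $[0,1]$. The density of $Y_i$ is then $g_i(y)=\int_y^1h_i(x)x^{-1}dx$, so that
$$y\,g_i(y)\le1.\tag{2.1}$$
- Each $w(i)=(w_1(i),\dots,w_m(i))^\top$ is a known probability vector.

Set
$$\Gamma_n=\frac1n\sum_{i=1}^nw(i)w(i)^\top,\qquad \|c\|_w^2=\sum_{i=1}^n\langle w(i),c\rangle^2=n\,c^\top\Gamma_nc .$$
If $\Gamma_n$ is invertible, the number $\rho_n$ in (1.3) equals $(\Gamma_n^{-1})_{\nu\nu}$.

The letters $N$ and $K$ always denote elements of $\{1,2,4,\dots\}$. Let $j\ge0$ be an integer, $NK\le2^j$ and $z\ge0$. A pair $(c,\theta)\in\mathbb R^m\times\mathbb R^m$ is *feasible for* $(j,N,K,z)$ if
$$\begin{gathered}|c_d|\le\theta_d+\frac1{NK},\qquad \theta_d\le\frac1N\qquad(1\le d\le m),\\ \|c\|_w^2\le2^j\Big(1+\ln K+\frac zN\Big),\qquad\|\theta\|_w^2\le\frac{2^j}K.\end{gathered}\tag{2.2}$$
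Let $\vartheta_j(N,K,z)$ be the largest value of $c_\nu$ over the feasible pairs. This is a convex program in $2m$ variables. Put
$$\varepsilon_j(N,z)=2^{j/2}\max_{K\le2^j/N}\vartheta_j(N,K,z).$$
This number is positive and nonincreasing in $N$.

**Remark 2.1.** Think of $N$ perturbations of width $2^{-j}$, each placed at one of $K$ positions. The vector $c$ describes an oscillation of the $m$ components, and $\theta$ is the mass that must be moved there to keep them nonnegative. After censoring, the oscillation is visible on one cell, but the moved mass is visible on about $K$ cells. This explains the two different norm constraints. The parameter $z$ is a confidence level, needed only for adaptation.

## 3. Wavelets and Besov balls

### 3.1. Wavelets

We use the orthonormal basis $\{\phi_{\tau,k}\}\cup\{\psi_{j,k}:j\ge\tau,\ 0\le k<2^j\}$ of $\mathbb L^2([0,1])$ of Cohen *et al.* (1993), with $\mathcal C^1$ functions and $R\ge3$ vanishing moments. Let $I_{j,k}=[k2^{-j},(k+1)2^{-j}]$. There are constants $A,L\ge1$ such that
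$$|\psi_{j,k}|\le A2^{j/2},\qquad|\psi_{j,k}'|\le A2^{3j/2},$$
and $\psi_{j,k}$ vanishes outside $J_{j,k}=\{x\in[0,1]:\operatorname{dist}(x,I_{j,k})\le L2^{-j}\}$.

The $\phi_{\tau,k}$ obey the same bounds. We treat them as a second copy of level $\tau$, included in every wavelet sum. The vector of coefficients of $f_\nu$ at level $j$ is $\beta_j=(\beta_{j,k})_k$.

For a vector $x$, let $x_1^*\ge x_2^*\ge\cdots$ be its ordered absolute values. Then $\|x\|_{(N)}=N^{-1}\sum_{i\le N}x_i^*$ is a norm, and $x_N^*\le\|x\|_{(N)}$.

### 3.2. Besov balls

Throughout, $p,r\in[1,\infty]$ and
$$\max(0,1/p-1/2)<s<R,\qquad s_*=s+1/2-1/p .$$
The ball $B^s_{p,r}(M)$ consists of the functions $u$ with
$$\|u\|_p+\Big(\int_0^1\big(t^{-s}\sup_{|h|\le t}\|\Delta_h^Ru\|_p\big)^r\frac{dt}t\Big)^{1/r}\le M,$$
with a supremum if $r=\infty$. We need two facts. First, $f_\nu\in B^s_{p,r}(M)$ implies
$$\|\beta_j\|_{\ell^p}\le M^*2^{-js_*}\tag{3.1}$$
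for a constant $M^*$ (Härdle *et al.*, 1998, Chapter 9).

Second, let $u$ be a sum of $N$ disjointly supported functions $a\,v((x-x_0)/H)$, where $H\le1$ and the profiles $v$ are supported in $[0,1]$ and uniformly bounded in $\mathcal C^R(\mathbb R)$. Since $\|\Delta^R_hu\|_p\le\min(2^R\|u\|_p,|h|^R\|u^{(R)}\|_p)$, the Besov norm of $u$ is at most
$$C|a|H^{-s}(NH)^{1/p}.\tag{3.2}$$

Fix a $\mathcal C^\infty$ density $f^0$ supported in $[1/4,1]$, with $f^0\ge1$ on $[1/2,7/8]$. Let $M_0$ be its Besov norm.

## 4. Estimators

When a minimizer is not unique, we take the one of least Euclidean norm.

### 4.1. Wavelet coefficients estimators

For a Lipschitz function $u:[0,1]\to[-1,1]$, write $\mu(u)=(\int uf_d)_{d\le m}$. As in Abbaszadeh *et al.* (2012), let $T(u)(x)=(xu(x))'$. Integrating over $U_i$ gives
$$\mathbb E\,T(u)(Y_i)=\mathbb E\,u(X_i)=\langle w(i),\mu(u)\rangle .$$
We therefore define
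$$\widehat\mu(u)=\operatorname*{argmin}_{c\in[-1,1]^m}\sum_{i=1}^n\big(T(u)(Y_i)-\langle w(i),c\rangle\big)^2.\tag{4.1}$$

Fix $j\ge\tau$, $N\le2^j$ and $z\ge0$, and put $\gamma=1+z/N$. We first look for places where the components may carry much mass, and then demix locally.

A *node* is a dyadic interval $v\subset[0,1]$ of length $|v|=K^22^{-j}$, where $NK^2\le2^j$. Its *size* is $K_v=K$. The nodes form a forest with fewer than $4N$ roots. The leaves are the $I_{j,k}$, and every other node has four children. Put
$$\chi_v(x)=\Big(1-\frac{\operatorname{dist}(x,v)}{2L|v|}\Big)_+ .$$
If $I_{j,k}\subset v$, then $\chi_v\ge1/2$ on $J_{j,k}$.

Let $\kappa_0\ge1$ be a constant. A node of size $K$ is *quiet* if $K=1$ or if
$$\|\widehat\mu(\chi_v)-\theta'\|_w^2\le\kappa_0^2\,2^j/K\quad\text{for some }\theta'\in[0,1/(NK)]^m.\tag{4.2}$$
Let $K_k$ be the largest size of a quiet node containing $I_{j,k}$ if this size is at least $\gamma^2$, and let $K_k=1$ otherwise. Define
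$$b_d(K)=\frac1{NK}+\max\Big\{\theta_d:\ \theta\in\Big[-\frac1{NK},\frac1N\Big]^m,\ \|\theta\|_w^2\le\frac{2^j}K\Big\},\tag{4.3}$$
which is nonincreasing in $K$. With $u_k=\psi_{j,k}/(A2^{j/2})$, set
$$\widehat c_k=\operatorname*{argmin}_{c\in\mathbb R^m}\Big\{\sum_{d=1}^m\frac{c_d^2}{b_d(K_k)^2}+\frac{\|\widehat\mu(u_k)-c\|_w^2}{2^j(\gamma+\ln K_k)}\Big\},\qquad\widehat\beta^{(N)}_{j,k}=A2^{j/2}\,\widehat c_{k,\nu}.\tag{4.4}$$
The different values of $N$ are combined through the convex function
$$D_j(b)=\max_{N\le2^j}\frac{\|\widehat\beta_j^{(N)}-b\|_{(N)}}{\varepsilon_j(N,z)},\qquad b\in\mathbb R^{2^j}.$$

**Proposition 4.1.** *There are $\kappa_0\ge1$ and $\kappa_1\ge A$, depending only on $m$ and the basis, such that for all weights, all densities $f_1,\dots,f_m$, all $j\ge\tau$, $z\ge0$ and $t\ge1$,*
$$\mathbb P\big(D_j(\beta_j)>\kappa_1t\big)\le4e^{-t(1+z)}.$$

### 4.2. Wavelet minimax estimator

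Take $z=0$. Let $\widehat\beta^o_j$ minimize $D_j$ over the ball (3.1), and set
$$\widehat f^o_\nu=\sum_{j,k}\widehat\beta^o_{j,k}\psi_{j,k}.$$

### 4.3. Wavelet hard thresholding estimator

At level $j$ take $z=j$, and let $\widetilde\beta_j$ minimize $D_j$ over $\mathbb R^{2^j}$. For $0<x\le2^j$, write $\bar\varepsilon_j(x)=\varepsilon_j(N,j)$, where $N$ is the largest power of two not exceeding $\max(x,1)$.

Rank the entries of $\widetilde\beta_j$ by decreasing absolute value. Keep the entry of rank $i$ if its absolute value exceeds $16\kappa_1\bar\varepsilon_j(i/2)$, and replace it by zero otherwise. Call the result $\widehat\beta^h_j$, and set
$$\widehat f^h_\nu=\sum_{j,k}\widehat\beta^h_{j,k}\psi_{j,k}.$$

This estimator does not depend on $s,p,r,M$, and the sum is finite. Indeed, if $2^j\ge n$, comparison with $c=0$ in (4.4) gives $|\widehat c_{k,\nu}|\le2/N$, while $\varepsilon_j(N,j)\ge2^{j/2}/N$. Then $D_j(0)\le2A$ and no entry is kept.

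## 5. Results

Let $\mathcal F$ be the set of all $m$-tuples of densities on $[0,1]$ with $f_\nu\in B^s_{p,r}(M)$. For $j\ge0$ and $N\le2^j$, define
$$\mathcal R(j,N,z)=N\min\big(2^{-js_*}N^{-1/p},\ \varepsilon_j(N,z)\big)^2,$$
$$\mathcal R_n=\max_{j,N}\mathcal R(j,N,0),\qquad\mathcal A_n=\sum_{j\ge1}\sum_{N\le j}\mathcal R(j,N,j).$$
These are well defined because
$$\mathcal R(j,N,z)\le2^{-2j\min(s,s_*)}.\tag{5.1}$$
Constants $C$ depend on $m,s,p,r,M$ and the basis, but **not on $n$ or the weights**.

**Theorem 5.1.** *Consider (1.1)–(1.2) under the assumptions of Sections 2 and 3.2.*

*(i) If $s\ne3/p-3/2$, then $\sup_{\mathcal F}\mathbb E\|\widehat f^o_\nu-f_\nu\|_2^2\le C\mathcal R_n$.*

*(ii) If $s\ge1/p$ and $M>M_0$, then $\inf_{\widehat f}\sup_{\mathcal F}\mathbb E\|\widehat f-f_\nu\|_2^2\ge\mathcal R_n/C$.*

*When both sets of conditions hold, the minimax MISE is therefore of order $\mathcal R_n$.*

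The lower bounds in this paper use only bounded components with $g_i\le4$. They thus remain valid under the boundedness assumption of Chaubey *et al.* (2015), with any bound $C_*\ge4$.

**Theorem 5.2.** *Under the assumptions of Sections 2 and 3.2, if $s\ne3/p-3/2$, then*
$$\sup_{\mathcal F}\mathbb E\|\widehat f^h_\nu-f_\nu\|_2^2\le C(\mathcal R_n+\mathcal A_n),\qquad\mathcal A_n\le C\mathcal R_n\ln(e/\mathcal R_n).$$

The next statement gives the direct comparison with (1.3).

**Corollary 5.1.** *Suppose that $\Gamma_n$ is invertible and $\max(0,3/p-3/2)<s<R$. Then*
$$\sup_{\mathcal F}\mathbb E\|\widehat f^h_\nu-f_\nu\|_2^2\le C(\rho_n/n)^{2s/(2s+3)}.$$
*If also $M>M_0$, $\rho_n\le n$ and $\max_d|(\Gamma_n^{-1})_{d\nu}|\le B\rho_n$, this is the minimax order, with a lower constant depending also on $B$.*

The next theorem shows that each term of $\mathcal A_n$ is a necessary cost of adaptation.

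**Theorem 5.3.** *Let $s\ge1/p$, $M>M_0$, $\delta>0$ and $\mathcal R_n^*=\max_{j,N}\mathcal R(j,N,j)$. Suppose that an estimator has MISE at most $(\mathcal R_n^*)^{1+\delta}$ whenever $f_\nu=f^0$. Then its maximal MISE over $\mathcal F$ is at least $\mathcal R_n^*/C$, where $C$ depends also on $\delta$.*

**Example 5.1.** Let $m=4$, $\nu=1$, $s=1$, $p=2$, and let $M$ be large. Take $n_0=\lfloor n^{3/4}\rfloor$ observations with weights $(1,0,0,0)$ and $n_4\ge1$ with weights $(0,0,0,1)$. Divide the others as evenly as possible between
$$(1/2,\ \epsilon,\ 0,\ 1/2-\epsilon)\qquad\text{and}\qquad(0,\ 0,\ \epsilon,\ 1-\epsilon).$$
Then $\rho_n/n=1/n_0$, so (1.3) is of order $n^{-3/10}(\ln n)^{2/5}$.

(a) If $\epsilon=n^{-1/4}$ and $n_4=\lfloor n/3\rfloor$, the minimax MISE is of order $n^{-5/14}$.

(b) If $\epsilon=n^{-1/4}$ and $n_4=1$, it is of order $n^{-5/14}(\ln n)^{2/7}$.

(c) If $\epsilon=(\ln n/n_0)^{3/8}$ and $n_4=\lfloor n/3\rfloor$, no estimator has the minimax order for both $s=1$ and $s=2$.

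In (a) and (b) we have $\mathcal A_n=o(\mathcal R_n)$, so $\widehat f^h_\nu$ attains the minimax order.

**Conclusion and perspectives.** Under the conditions of Theorem 5.1, the programs (2.2) give the order of the minimax risk for all weights. We have not determined this order for general weights when $s<1/p$, nor on the line $s=3/p-3/2$. For adaptation, a gap remains between the sum $\mathcal A_n$ and its largest term. The dependence of the constants on $m$ is not tracked.

## 6. Proofs

### 6.1. Proof of Proposition 4.1

In this subsection, constants depend only on $m$ and the basis. Fix $j,N,z$, and put
$$\xi_k=2^{-j/2}\|\widehat\mu(u_k)-\mu(u_k)\|_w,\qquad\xi_v=|v|^{1/2}\|\widehat\mu(\chi_v)-\mu(\chi_v)\|_w,\qquad\zeta_v=\frac{\xi_v}{\sqrt{K_v}}.$$
Thus $\|\widehat\mu(\chi_v)-\mu(\chi_v)\|_w=\zeta_v(2^j/K_v)^{1/2}$.

#### Part I: Auxiliary results

**Lemma 6.1.** *There is $\alpha_0>0$ such that*
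$$\mathbb E\exp\Big(\alpha_0\sum_{u\in\mathcal U}\xi_u^2\Big)\le e^{|\mathcal U|}$$
*whenever $\mathcal U$ is a deterministic set of indices $k$, or a deterministic set of nodes of the same size.*

*Proof.* Identify each index with its function $u_k$ or $\chi_v$, and let $H=2^{-j}$ or $H=|v|$ accordingly. Each $u$ satisfies $|u|\le1$ and $|u'|\le1/H$, and vanishes outside an interval of length at most $5LH$. At most $6L$ of these intervals contain a given point. By (2.1),
$$|T(u)|\le C/H,\qquad\mathbb E\,T(u)(Y_i)^2\le2+2\int_0^1y\,u'(y)^2dy\le C/H.\tag{6.1}$$

Let $\Xi_u=\sum_iw(i)\big(T(u)(Y_i)-\mathbb E\,T(u)(Y_i)\big)$ and $\Delta=\widehat\mu(u)-\mu(u)\in[-2,2]^m$. The first-order condition in (4.1) gives $\|\Delta\|_w^2\le\langle\Delta,\Xi_u\rangle$. Let $(\mathbf e_l)$ be an orthonormal eigenbasis of $\Gamma_n$, and $\lambda_l=\|\mathbf e_l\|_w^2$. Then
$$\xi_u^2\le H\big(2\langle\Delta,\Xi_u\rangle-\|\Delta\|_w^2\big)\le\sum_{l=1}^mQ_l(u),$$
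where
$$Q_l(u)=\sup_{|t|\le2\sqrt m}H\big(2t\langle\mathbf e_l,\Xi_u\rangle-\lambda_lt^2\big).$$

Fix $l$. Let $G=\{\pm2^{1-q}\sqrt m:0\le q\le q_0\}$, where $q_0$ is the least $q\ge0$ with $H\lambda_l4^{1-q}m\le1$. Rounding $|t|$ up to this grid gives
$$Q_l(u)\le1+\max_{t\in G}H\big(2t\langle\mathbf e_l,\Xi_u\rangle-\lambda_lt^2/4\big).$$

For fixed $(t_u)\in G^{\mathcal U}$, consider the independent variables $H\langle w(i),\mathbf e_l\rangle\sum_ut_uT(u)(Y_i)$, $i\le n$. By (6.1) and bounded overlap, they are bounded by $C$, and their second moments sum to at most $CH\lambda_l\sum_ut_u^2$. Since $e^x\le1+x+Cx^2$ for bounded $x$, a small enough constant $\alpha>0$ satisfies
$$\mathbb E\exp\Big(\alpha H\sum_u\big(2t_u\langle\mathbf e_l,\Xi_u\rangle-\lambda_lt_u^2/4\big)\Big)\le\prod_ue^{-\alpha H\lambda_lt_u^2/8}.$$
By the choice of $q_0$, $\sum_{t\in G}e^{-\alpha H\lambda_lt^2/8}\le C$. Summing over $(t_u)$ gives $\mathbb E\exp(\alpha\sum_uQ_l(u))\le e^{C|\mathcal U|}$ with $C\ge1$. Lemma A.1, with $m$ weights $1/(Cm)$, finishes the proof. ∎

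Call a node of size $K\ge2$ *heavy* if $\max_d\mu_d(\chi_v)>1/(NK)$. All other nodes are *light*. These notions are deterministic, and they have the following properties.

- Descendants of a light node are light, since $\chi_{v'}\le\chi_v$ for $v'\subset v$.
- At most $CNK$ nodes of size $K$ are heavy, by bounded overlap.
- Each leaf lies in exactly one maximal light node. Such a node is a root or a child of a heavy node, so at most $CNK$ of them have size $K$.
- A light node with $\zeta_v\le\kappa_0$ is quiet: take $\theta'=\mu(\chi_v)$ in (4.2).

Let $K_k'$ be the largest size of a light quiet node containing $I_{j,k}$. Define
$$Q=\sum_k\xi_k^2\,\mathbf 1_{\{\xi_k^2>\kappa_0^2\ln(eK_k')\}},\qquad\Sigma=\sum_{v\text{ heavy},\ K_v\ge\gamma^2}\zeta_v\mathbf 1_{\{\zeta_v>\kappa_0\}}.$$

**Lemma 6.2.** *Let $\alpha_1=\alpha_0/5$. If $\kappa_0$ is large enough, then $\mathbb Ee^{\alpha_1Q}\le e^N$ and $\mathbb Ee^{\gamma\Sigma}\le e^N$.*

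*Proof. Bound for $Q$.* We use a counting argument of Peierls type. Call a set $\mathcal N$ of light non-leaf nodes *closed* if it contains every light ancestor of each of its members. Let $K_k(\mathcal N)$ be the size of the largest light node that contains $I_{j,k}$ and is not in $\mathcal N$.

Consider the light nodes that are non-quiet and have only non-quiet light ancestors. They form a closed set $\mathcal N$ with $K_k(\mathcal N)=K_k'$, and each of them has $\xi_v^2>\kappa_0^2K_v$. Hence
$$e^{\alpha_1Q}\le\sum_{\mathcal N,\mathcal K}\ \prod_{k\in\mathcal K}\frac{e^{2\alpha_1\xi_k^2}}{(eK_k(\mathcal N))^{\alpha_1\kappa_0^2}}\prod_{v\in\mathcal N}\frac{e^{\alpha_1\xi_v^2/\sqrt{K_v}}}{e^{\alpha_1\kappa_0^2\sqrt{K_v}}},$$
where the sum runs over all closed sets $\mathcal N$ and all sets $\mathcal K$ of leaves. Since $2+\sum_{K\ge2}K^{-1/2}<5$, Lemmas 6.1 and A.1 bound the expected product of the numerators by $e^{|\mathcal K|+|\mathcal N|}$.

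Fix $\delta\in(0,1/18)$ and put $x_K=\delta K^{-5}$. For $\kappa_0$ large enough in terms of $\delta$, we obtain
$$\mathbb Ee^{\alpha_1Q}\le\sum_{\mathcal N,\mathcal K}\prod_{k\in\mathcal K}x_{K_k(\mathcal N)}\prod_{v\in\mathcal N}x_{K_v}.$$
This sum factorizes over the maximal light nodes. Let $Z_K$ be the factor of a node of size $K$. Separating the cases where this node is outside or inside $\mathcal N$ gives
$$Z_1=1+x_1,\qquad Z_K=(1+x_K)^{K^2}+x_KZ_{K/2}^4.$$
By induction, $Z_K\le1+18\delta K^{-3}\le2$. The product of the factors is at most $\exp(C\delta N\sum_KK^{-2})$, which is at most $e^N$ for small $\delta$.

*Bound for $\Sigma$.* Let $S_K$ be the sum of $\xi_v^2\mathbf 1_{\{\zeta_v>\kappa_0\}}$ over the heavy nodes of size $K$. Summing over all subsets $\mathcal V$ of these nodes,
$$\mathbb Ee^{\alpha_0S_K/2}\le\sum_{\mathcal V}e^{-\alpha_0\kappa_0^2K|\mathcal V|/2}\,\mathbb Ee^{\alpha_0\sum_{v\in\mathcal V}\xi_v^2}\le\big(1+e^{1-\alpha_0\kappa_0^2K/2}\big)^{CNK}\le e^N$$
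for large $\kappa_0$. If $\zeta_v>\kappa_0$ and $K_v\ge\gamma^2$, then $\gamma\zeta_v\le\xi_v^2/(\kappa_0\sqrt{K_v})$. So $\gamma\Sigma\le\sum_KS_K/(\kappa_0\sqrt K)$. For large $\kappa_0$ the weights $2/(\alpha_0\kappa_0\sqrt K)$ sum to at most one, and Lemma A.1 applies. ∎

We now fix $\kappa_0$. For $1\le d\le m$, put $a_{k,d}=b_d(K_k)^{-1}\int_{J_{j,k}}f_d$.

**Lemma 6.3.** *For each $d$, we have $\sum_ka_{k,d}\mathbf 1_{\{a_{k,d}>8\kappa_0\}}\le C(N+\Sigma)$.*

*Proof.* Since $b_d(1)\ge1/N$, the indices with $K_k=1$ contribute at most $CN$. Let $\mathcal K$ be the set of $k$ with $K_k\ge2$ and $a_{k,d}>8\kappa_0$. Let $\mathcal V$ be the set of the corresponding quiet nodes of size $K_k$. Write $\bar f=f_1+\dots+f_m$ and $q_v=\mu_d(\chi_v)/b_d(K_v)$.

For $v\in\mathcal V$, take $\theta'$ from (4.2) and set $t=\kappa_0+\zeta_v+N\int\chi_v\bar f\ge1$. The vector $(\mu(\chi_v)-\theta')/t$ satisfies the constraints in (4.3). Therefore
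$$\mu_d(\chi_v)\le t\Big(b_d(K_v)-\frac1{NK_v}\Big)+\frac1{NK_v}\le t\,b_d(K_v),$$
that is, $q_v\le t$. On the other hand $q_v>4\kappa_0$, because $\chi_v\ge1/2$ on $J_{j,k}$. It follows that $v$ is heavy and
$$q_v\le2\zeta_v\mathbf 1_{\{\zeta_v>\kappa_0\}}+2N\int\chi_v\bar f.\tag{6.2}$$
Also $K_v\ge\gamma^2$, by the definition of $K_k$.

To sum (6.2), we extract a subfamily $\mathcal V'$. Go through $\mathcal V$ in order of decreasing size, and let $F$ be the sum of the $\chi_{v'}$ over the nodes selected so far. Select $v$ if $F<1/2$ at some point where $\chi_v\ge1/2$.

At that moment, the Lipschitz constant of $F$ is at most $\sum_{i\ge0}3/(4^i|v|)=4/|v|$. So $F\le1/2+20L$ on the support of a node about to be selected. By induction,
$$\sum_{v\in\mathcal V'}\chi_v\le22L.\tag{6.3}$$

For $k\in\mathcal K$, the construction gives $\sum_{v\in\mathcal V',\,K_v\ge K_k}\chi_v\ge1/2$ on $J_{j,k}$. Since $b_d$ is nonincreasing,
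$$\frac1{b_d(K_k)}\le2\sum_{v\in\mathcal V'}\frac{\chi_v}{b_d(K_v)}\qquad\text{on }J_{j,k}.$$
Integrate against $f_d$ over $J_{j,k}$ and sum over $k$. Bounded overlap of the $J_{j,k}$ gives $\sum_{k\in\mathcal K}a_{k,d}\le C\sum_{v\in\mathcal V'}q_v$. Now apply (6.2) and (6.3). ∎

#### Part II: Proof of the proposition

Put $a_{k,0}=\xi_k/\sqrt{\gamma+\ln K_k}$ and $t_k=\sum_{d=0}^ma_{k,d}$. At $\mu(u_k)$, the criterion in (4.4) is at most $t_k^2$. So $c=\widehat c_k-\mu(u_k)$ satisfies
$$|c_d|\le2t_kb_d(K_k),\qquad\|c\|_w^2\le4t_k^2\,2^j(\gamma+\ln K_k).$$
Let $\theta^{(d)}$ attain the maximum in (4.3) for $K=K_k$, and let $\theta=(2m)^{-1}\sum_d\theta^{(d)}$. Then $\theta_d+1/(NK_k)\ge b_d(K_k)/(2m)$ for every $d$. If $t_k>0$, both pairs $(\pm c/(4mt_k),\theta)$ are thus feasible for $(j,N,K_k,z)$. If $t_k=0$, then $c=0$. In both cases,
$$|\widehat\beta_{j,k}^{(N)}-\beta_{j,k}|\le4mA\,t_k\,\varepsilon_j(N,z).\tag{6.4}$$

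If $K_k'\ge\gamma^2$, then $K_k\ge K_k'$. Otherwise $\ln(eK_k')\le3\gamma$. In both cases $\ln(eK_k')\le3(\gamma+\ln K_k)$. By the Cauchy–Schwarz inequality and Lemma 6.3,
$$\|(t_k)_k\|_{(N)}\le C\Big(1+\sqrt{Q/(\gamma N)}+\Sigma/N\Big).$$
By Lemma 6.2 and Markov's inequality, $\alpha_1Q\le2t\gamma N$ and $\Sigma\le2tN$ outside an event of probability at most $2e^{-t\gamma N}=2e^{-t(N+z)}$. Outside that event, (6.4) gives
$$\|\widehat\beta_j^{(N)}-\beta_j\|_{(N)}\le\kappa_1t\,\varepsilon_j(N,z).$$
A union bound over $N$ completes the proof. ∎

### 6.2. Proofs of Theorem 5.1(i) and Theorem 5.2

We first show that summing over $j$ and $N$ costs only a constant.

**Lemma 6.4.** *If $s\ne3/p-3/2$, then $\sum_{j,N}\mathcal R(j,N,0)\le C\mathcal R_n$.*

*Proof.* Write $\mathcal R(j,N,0)=\min(P,V)$, where
$$P(j,N)=2^{-2js_*}N^{1-2/p},\qquad V(j,N)=N\varepsilon_j(N,0)^2.$$
At any pair where $V>\mathcal R_n$, we have $P\le\mathcal R_n$. The feasible sets grow with $j$, so $V(j+1,N)\ge2V(j,N)>0$.

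Let $\mathcal D=\{V>C_1\mathcal R_n\}$, with $C_1=C_1(m)\ge1$ chosen below, and let $a=1/(2+4s_*)$. Given $(j,N)$, let $q\ge0$ be the least integer with $(j+q,N)\in\mathcal D$. Then $\mathcal R(j,N,0)$ is at most $2^{1-q}C_1\mathcal R_n$, and at most $2^{2qs_*}P(j+q,N)$. A weighted geometric mean gives
$$\mathcal R(j,N,0)\le C2^{-q/2}\,\mathcal R_n^{1-a}P(j+q,N)^a.$$
It therefore suffices to prove
$$\sum_{\mathcal D}P^a\le C\mathcal R_n^a.\tag{6.5}$$
Write $N=2^l$.

*Case $s<3/p-3/2$.* Let $j'=j+\lceil l/2\rceil$. If $(c,\theta)$ is feasible for $(j,N,K,0)$, then $N^{1/4}(c,\theta)$ is feasible for $(j',1,K,0)$. Hence $V(j',1)\ge V(j,N)$. On $\mathcal D$ this gives $P(j',1)\le\mathcal R_n$, and so
$$P(j,N)\le CN^{s+3/2-3/p}\,\mathcal R_n.$$
The exponent is negative, and $P$ is geometric in $j$ for fixed $N$. This proves (6.5).

*Case $s>3/p-3/2$.* Let $S=(n\Gamma_n)^{1/2}$. Consider the cone of $(c,\theta,\lambda)\in\mathbb R^{2m}\times[0,\infty)^4$ defined by
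$$|c_d|\le\theta_d+\lambda_2,\qquad\theta_d\le\lambda_1,\qquad\|Sc\|_{\ell^1}\le\lambda_3,\qquad\|S\theta\|_{\ell^1}\le\lambda_4.$$
Let $\Psi(\lambda)$ be the maximum of $c_\nu$ for given $\lambda$. We have $\Psi(\lambda)\le\vartheta_j(N,K,0)\le\sqrt m\,\Psi(\lambda)$ at
$$\lambda=\Big(\frac1N,\ \frac1{NK},\ \sqrt{2^j\ln(eK)},\ \sqrt{2^j/K}\Big).$$

By Lemma A.2, the cone has at most $C(m)$ generators $(c^i,\theta^i,\lambda^i)$. In a nonnegative combination with last coordinates $\lambda$, the coefficient of generator $i$ is at most $\min_e\lambda_e/\lambda^i_e$. For the generators with $c^i_\nu>0$, put $\Psi_i(\lambda)=c^i_\nu\min_e\lambda_e/\lambda_e^i$. As $\Psi$ is nondecreasing in $\lambda$, we get $\max_i\Psi_i\le\Psi\le\sum_i\Psi_i$.

Use the coordinates $x=j-l$ and $y=2j+l$. They range over the integers with $x\ge0$ and $y-2x\in\{0,3,6,\dots\}$. We have shown that $\max_iV_i\le V\le C_1\max_iV_i$ for at most $C(m)$ functions of the form
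$$V_i=\max_{0\le k\le x}\min\big(\pi_12^x,\ \pi_22^{x-2k},\ \pi_32^y(1+k\ln2),\ \pi_42^{y-k}\big),$$
with $\pi_1,\dots,\pi_4\in(0,\infty]$ depending on $i$. This fixes $C_1$. In these coordinates,
$$P=2^{-2sy/3-\delta x},\qquad\delta=2s/3+1-2/p>0.$$

It remains to prove (6.5) with $\mathcal D$ replaced by $\{V_i>\mathcal R_n\}$. Let $x_0\ge0$ be the least integer with $\min(\pi_1,\pi_2)2^{x_0}>\mathcal R_n$. Suppose that $V_i(x,y)>\mathcal R_n$, with the maximum attained at $k$. Then $q=x-x_0\ge0$.

Choose $y'$ so that $(x_0,y')$ is in the range and $0\le y'-y-\log_2(1+q)<3$. This is possible since $y\ge2x_0$. Let $k'=(k-q)_+\le x_0$. Then
$$k'\le k,\qquad1+k\ln2\le(1+q)(1+k'\ln2),$$
and either $k'=0$ or $x_0-2k'\ge x-2k$. So all four terms exceed $\mathcal R_n$ at $(x_0,y',k')$. It follows that $P(x_0,y')\le\mathcal R_n$, and hence
$$P(x,y)\le C(1+q)^{2s/3}2^{-\delta q}\,\mathcal R_n.$$
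For fixed $x$, $P$ is geometric in $y$. Summing $P^a$ over $y$ and then over $q$ proves (6.5). ∎

*Proof of Theorem 5.1(i).* Let $x=\widehat\beta^o_j-\beta_j$. Since $D_j(\widehat\beta^o_j)\le D_j(\beta_j)$ and both vectors satisfy (3.1),
$$x_N^*\le2\min\big(D_j(\beta_j)\,\varepsilon_j(N,0),\ M^*2^{-js_*}N^{-1/p}\big).$$
Moreover $\|x\|_{\ell^2}^2\le\sum_NN(x_N^*)^2$, and $\mathbb ED_j(\beta_j)^2\le C$ by Proposition 4.1. Sum over $j$ and apply Lemma 6.4. ∎

*Proof of Theorem 5.2.* We use the inequality $(x+y)_i^*\le x^*_{\lceil i/2\rceil}+y^*_{\lceil i/2\rceil}$. By the definitions and the monotonicity of $\bar\varepsilon_j$,
$$(\widetilde\beta_j-\beta_j)_i^*\le2D_j(\beta_j)\,\bar\varepsilon_j(i),\qquad(\widehat\beta^h_j-\widetilde\beta_j)_i^*\le16\kappa_1\bar\varepsilon_j(i/2).\tag{6.6}$$

Suppose first that $D_j(\beta_j)\le4\kappa_1$. Then (6.6) gives $(\widehat\beta^h_j-\beta_j)_i^*\le C\bar\varepsilon_j(i/4)$. It also gives
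$$(\widetilde\beta_j)_i^*\le(\beta_j)^*_{\lceil i/2\rceil}+8\kappa_1\bar\varepsilon_j(i/2).$$
If the entry of rank $i$ is kept, its absolute value is therefore at most $2(\beta_j)^*_{\lceil i/2\rceil}$. By (3.1), we deduce $(\widehat\beta^h_j-\beta_j)_i^*\le C2^{-js_*}i^{-1/p}$. Combining the two bounds,
$$\|\widehat\beta^h_j-\beta_j\|_{\ell^2}^2\le C\sum_N\mathcal R(j,N,j).$$
For $N>j$ we have $\mathcal R(j,N,j)\le2\mathcal R(j,N,0)$. By Lemma 6.4, these bounds sum over $j$ to at most $C(\mathcal R_n+\mathcal A_n)$.

By (6.6) and Proposition 4.1, the event $D_j(\beta_j)>4\kappa_1$ contributes at most $C2^je^{-4j}\varepsilon_j(1,j)^2$ to the risk. If $(c,\theta)$ is feasible for $(j,1,K,j)$, then $\big(c/\sqrt{2^{j+2}(1+2j)},0\big)$ is feasible for $(0,1,1,0)$. Since $\varepsilon_0(1,0)\le2$, this gives
$$\varepsilon_j(1,j)^2\le C4^j(1+j)\,\varepsilon_0(1,0)^2\le C4^j(1+j)\,\mathcal R_n.$$
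These contributions sum to at most $C\mathcal R_n$.

Finally, $\mathcal R(j,N,j)\le(1+j)\mathcal R(j,N,0)$. Use this and Lemma 6.4 for $j\le C\ln(e/\mathcal R_n)$, and (5.1) for larger $j$. The bound on $\mathcal A_n$ follows. ∎

### 6.3. Proofs of Theorem 5.1(ii) and Theorem 5.3

#### Part I: A family of mixtures

Fix $(j,N,K,z)$, and assume that $M>M_0$ and that **$s\ge1/p$ or $N=2^j$**. Let $(c,\theta)$ be feasible with $c_\nu=\vartheta:=\vartheta_j(N,K,z)$. The pairs $(\pm\theta/2,\theta/2)$ are also feasible, so $|\theta_\nu|\le2\vartheta$.

Let $\varphi$ be a $\mathcal C^\infty$ density supported in $[0,1]$, symmetric about $1/2$, with $\varphi\ge1$ on $[1/3,2/3]$. Let $\eta\ne0$ be a $\mathcal C^\infty$ function supported in $[1/3,2/3]$ such that
$$|\eta|\le1,\qquad\int\eta=\int x\eta=0,\qquad\|\varphi'\|_\infty\int|x-\tfrac12|\,|\eta(x)|\,dx\le\frac{\|\eta\|_2^2}{16}.\tag{6.7}$$
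The last condition is obtained by compressing $\eta$ around $1/2$. For $I=[x_0,x_0+H]$, write $\varphi_I(x)=H^{-1}\varphi((x-x_0)/H)$, and define $\eta_I$ likewise.

Put $h=2^{-j}/24$ and $E=[1/2,1/2+3NKh]\subset[1/2,5/8]$. The baseline components are
$$f^0_\nu=f^0,\qquad f^0_d=\frac{\mathbf 1_E}{2|E|}+2\cdot\mathbf 1_{[3/4,1]}\quad(d\ne\nu).$$

Divide $E$ into $N$ equal blocks, and divide the middle third of each block into $K$ cells of length $h$. For a cell $I$, let $I^*$ be the interval of length $Kh$ with the same centre. It lies in the same block. For $\sigma=\pm1$, set
$$u_d^{I,\sigma}=\theta_d(\varphi_I-\varphi_{I^*})+\sigma c_d\eta_I.$$
Both $\int u_d^{I,\sigma}$ and $\int xu_d^{I,\sigma}$ vanish.

A *word* $\omega$ chooses one of the $2K$ pairs $(I,\sigma)$ in each block. With a small constant $t_0>0$, define
$$f_d^\omega(x)=f_d^0(x)+t\,x\sum_{(I,\sigma)\in\omega}u_d^{I,\sigma}(x),\qquad t=t_0\min\Big(1,\frac{2^{-js_*}N^{-1/p}}{2^{j/2}\vartheta}\Big).$$

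*Membership in $\mathcal F$.* Each $f_d^\omega$ integrates to one. Since $|\eta_I|\le\varphi_I$, (2.2) gives $u_d^{I,\sigma}\ge-2\|\varphi\|_\infty/(NKh)$. So $f_d^\omega\ge0$ for $d\ne\nu$ if $t_0\le1/(12\|\varphi\|_\infty)$.

The perturbation of $f^0$ has height at most
$$Ct\vartheta/h\le Ct_02^{-js}(2^j/N)^{1/p}\le Ct_0.$$
By (3.2), applied at widths $h$ and $Kh$, its Besov norm is at most $Ct_0(1+K^{-1-s+1/p})\le 2Ct_0$. For small $t_0$, $f_\nu^\omega$ is thus a density in $B^s_{p,r}(M)$.

*Information.* Every observed density satisfies $g_i\le4$, and $g_i\ge\int_{3/4}^{7/8}h_i\ge1/8$ on $E$. Moreover,
$$|g_i^\omega-g_i^0|\le t\sum_{(I,\sigma)\in\omega}\big(|\langle w(i),\theta\rangle|\mathbf 1_{I^*}+|\langle w(i),c\rangle|\mathbf 1_I\big).$$
Therefore
$$\sum_i\|g_i^\omega-g_i^0\|_2^2\le2t^2N\big(Kh\|\theta\|_w^2+h\|c\|_w^2\big)\le t_0^2\big(N\ln(eK)+z\big).\tag{6.8}$$

*Separation.* If $|J|\ge h$, then $\varphi_J$ has Lipschitz constant at most $\|\varphi'\|_\infty/h^2$. By (6.7), $|\langle\varphi_J,\eta_I\rangle|\le\|\eta\|_2^2/(16h)$. For two different choices in a block, $|\theta_\nu|\le2\vartheta$ then gives
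$$\big\langle u_\nu^{I,\sigma}-u_\nu^{I',\sigma'},\ \sigma\eta_I\big\rangle\ge\frac{\vartheta\|\eta\|_2^2}{2h}.$$
The same holds with $u_\nu^{I',\sigma'}$ replaced by zero. By the Cauchy–Schwarz inequality and $x\ge1/2$, each block where two hypotheses differ contributes at least
$$t^22^j\vartheta^2/C=t_0^2\min\big(2^{-js_*}N^{-1/p},\ 2^{j/2}\vartheta\big)^2/C\tag{6.9}$$
to the squared distance between their $\nu$-th components.

#### Part II: Proofs of the theorems

*Proof of Theorem 5.1(ii).* Fix $(j,N)$, take $z=0$, and choose $K$ attaining $\varepsilon_j(N,0)$. Put $q=2K$.

Let $G$ be the number of blocks in which a uniformly random word agrees with a given word. Then
$$\mathbb P(G\ge7N/8)\le q^{-7N/8}\,\mathbb Eq^G=q^{-7N/8}(2-1/q)^N\le q^{-N/4}.$$
A maximal set of words that pairwise differ in more than $N/8$ blocks thus has at least $q^{N/4}>1$ elements. By (6.9), the corresponding targets have pairwise squared distances at least $t_0^2\mathcal R(j,N,0)/C$.

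By (6.8), the Kullback–Leibler divergence between two of these laws is at most
$$8\sum_i\|g_i^\omega-g_i^{\omega'}\|_2^2\le32t_0^2N\ln(eK).$$
For small $t_0$ this is at most half the logarithm of the number of words. By Lemma A.3, for any estimator there is a word under which the error is at least half the minimal distance with probability at least $1/(2e+1)$. Hence
$$\inf_{\widehat f}\sup_{\mathcal F}\mathbb E\|\widehat f-f_\nu\|_2^2\ge\mathcal R(j,N,0)/C\qquad\text{if }s\ge1/p\text{ or }N=2^j.\tag{6.10}$$
Maximize over $(j,N)$. ∎

*Proof of Theorem 5.3.* We use the two-point argument of Lepski (1990) and Brown and Low (1996). Let $(j,N,K)$ and $(c,\theta)$ attain $\mathcal R_n^*$, and let $j_0$ be a constant chosen below. If $j\le j_0$ or $j/N\le\ln(eK)$, then $\mathcal R_n^*\le C\mathcal R_n$ and Theorem 5.1(ii) applies.

Otherwise $N<j$, and $(c/2,0)$ is feasible for $(j,N,1,j)$. Apply Part I with $K=1$ and $z=j$. Let $\mathbb P_0$ be the baseline law and $\mathbb P_1$ the law under any one word. By (6.8) and (6.9), the distance $\Delta$ between the two targets and the likelihood ratio satisfy
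$$\Delta^2\ge t_0^2\mathcal R_n^*/C,\qquad\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2\le e^{16t_0^2j}.$$

Let $\Omega=\{\|\widehat f-f^0\|_2\ge\Delta/2\}$. The hypothesis and (5.1) give
$$\mathbb P_0(\Omega)\le Ct_0^{-2}(\mathcal R_n^*)^\delta\le Ct_0^{-2}\,2^{-2j\delta\min(s,s_*)}.$$
Choose $t_0$ small enough that also $16t_0^2\le\delta\min(s,s_*)\ln2$, and then choose $j_0$ large. The Cauchy–Schwarz inequality gives $\mathbb P_1(\Omega)\le1/2$. The risk under $\mathbb P_1$ is then at least $\Delta^2/8$. ∎

### 6.4. Proofs of Corollary 5.1 and Example 5.1

*Proof of Corollary 5.1.* The Cauchy–Schwarz inequality gives $c_\nu^2\le(\rho_n/n)\|c\|_w^2$. Write $2^x=2^j/N$. Since $j\le N(1+x)$,
$$\mathcal R(j,N,j)\le C\min\big(2^{-2js}2^{x(2/p-1)},\ (\rho_n/n)\,8^j2^{-x}(1+x)\big).$$
For fixed $x$, the sum over $j$ is at most
$$C(\rho_n/n)^{2s/(2s+3)}(1+x)\,2^{x(6/p-3-2s)/(2s+3)}.$$
This is summable in $x$ when $s>3/p-3/2$. The total bounds both $\mathcal R_n$ and $\mathcal A_n$, so Theorem 5.2 gives the upper bound.

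For the lower bound, choose $j$ with $2^j\le(n/\rho_n)^{1/(2s+3)}<2^{j+1}$. Take $N=2^j$, $K=1$, $\theta=0$ and
$$c_d=(2^j\rho_n/n)^{1/2}\,\frac{(\Gamma_n^{-1})_{d\nu}}{B\rho_n}.$$
Necessarily $B\ge1$. We have $|c_d|\le2^{-j}$ and $\|c\|_w^2=2^j/B^2$, so the pair is feasible. Thus $N\varepsilon_j(N,0)^2\ge8^j\rho_n/(nB^2)$, and (6.10) concludes. ∎

*Proof of Example 5.1.* The four weight vectors are linearly independent, and $(1,0,0,0)$ is one of them. Hence $\rho_n/n=1/n_0$. Here $\mathcal R(j,N,z)=\min(4^{-j},N\varepsilon_j(N,z)^2)$.

*Upper bounds.* Put $\Lambda=2^j\ln(eK)$, and let $(c,\theta)$ be feasible with $z=0$. The first group gives $|c_1|\le\sqrt{\Lambda/n_0}$. The two mixed groups give $|c_1|\le C(\epsilon/N+\sqrt{\Lambda/n})$. Using $\min(a,b)^2\le ab$ and $N\ln(eK)\le2^j$, we get
$$N2^jc_1^2\le C\big(\epsilon\,2^{3j/2}\sqrt{\ln(eK)/n_0}+8^j/n\big).\tag{6.11}$$

If $n_4=\lfloor n/3\rfloor$, then also $|c_1|\le C(\epsilon|c_2|+\sqrt{\Lambda/n})$ and $\epsilon\theta_2\le C\|\theta\|_w/\sqrt{n_0}$. Therefore
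$$|c_1|\le C\Big[\min\Big(\frac\epsilon N,\sqrt{\frac{2^j}{n_0}}\Big)+\min\Big(\frac\epsilon{NK},\sqrt{\frac\Lambda{n_0}}\Big)+\sqrt{\frac\Lambda n}\Big],$$
and (6.11) holds without the factor $\ln(eK)$.

Levels with $2^j>n$ contribute at most $n^{-2}$. Balancing the other levels against $4^{-j}$ gives
$$\mathcal R_n\le C\big((\epsilon^2\ell_n/n_0)^{2/7}+n^{-2/5}\big),\tag{6.12}$$
with $\ell_n=\ln n$ in (b), and $\ell_n=1$ in (a) and (c).

*Lower bounds in (a) and (b).* Take $2^j\asymp(n^{5/4}/\ell_n)^{1/7}$. Let $K=1$ in (a) and $K\asymp n^{1/10}$ in (b). Let $N$ be the least power of two with $N\ge\epsilon\sqrt{n_0/\Lambda}$. Then $N=n^{1/28+o(1)}$, so $NK\le2^j$ for large $n$. Set
$$c=(2\epsilon,-1,0,0)/(4N),\qquad\text{so that}\qquad\|c\|_w^2=n_0\epsilon^2/(4N^2)\le\Lambda.$$
In (a) take $\theta=0$. In (b) take $\theta=(0,\,1/2-\epsilon,\,1-\epsilon,\,-\epsilon)/N$, for which $\|\theta\|_w=\epsilon/N$. Since $K\le1/\epsilon$, both pairs are feasible for large $n$. They give $N2^jc_1^2\asymp4^{-j}$, which matches (6.12).

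For $N\le j$ we have $N\varepsilon_j(N,j)^2\le Cj^24^j/n_0$. So $\mathcal A_n\le Cn_0^{-1/2}(\ln n)^3=o(n^{-5/14})$.

*Case (c).* Take $N=K=1$, $2^j\asymp(n_0/\ln n)^{1/4}$ and $\theta=0$, and let $c$ be a small constant multiple of $(2\epsilon,-1,0,0)$. This pair is feasible with $z=j$, and gives $\mathcal R_n^*\ge(\ln n/n_0)^{1/2}/C$. By (6.12), $\mathcal R_n\le Cn_0^{-1/2}(\ln n)^{3/14}$.

By Corollary 5.1, an estimator of minimax order for $s=2$ has risk $O(n_0^{-4/7})$ whenever $f_\nu=f^0$. Theorem 5.3 applies with $\delta=1/10$ for large $n$. The maximal risk of this estimator for $s=1$ is therefore at least $(\ln n)^{2/7}\mathcal R_n/C$. ∎

## Appendix

**Lemma A.1 (Hölder's inequality).** *If $\pi_l\ge0$ and $\sum_l\pi_l\le1$, then $\mathbb E\exp(\sum_l\pi_lS_l)\le\prod_l(\mathbb Ee^{S_l})^{\pi_l}$ for any random variables $S_l$.*

**Lemma A.2 (Minkowski–Weyl theorem).** *A cone in $\mathbb R^a$ defined by $b$ homogeneous linear inequalities is the set of nonnegative combinations of finitely many vectors, whose number is bounded in terms of $a$ and $b$.*

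See Schrijver (1986), Chapters 7 and 8.

**Lemma A.3 (Birgé's inequality).** *Let $\mathbb P_1,\dots,\mathbb P_q$, $q\ge2$, have pairwise Kullback–Leibler divergences at most $\bar K$, and let $\Omega_1,\dots,\Omega_q$ be disjoint events. Then*
$$\min_l\mathbb P_l(\Omega_l)\le\max\Big(\frac{2e}{2e+1},\frac{\bar K}{\ln q}\Big).$$

See Massart (2007), Corollary 2.18.
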